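# Unfold: Polynomial-Time Inversion of Secret Bi-Lipschitz ReLU Extractors, up to an Affine Map, via Accurate Flow-Matching Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative federated learning keeps a client's feature extractor secret and publishes a generator of its features. We prove that a sufficiently accurate flow-matching generator reduces this secret to an affine map. Suppose that records have latent coordinates with an unknown smooth, strongly log-concave density, and that the map from coordinates to features is piecewise affine and bi-Lipschitz, with sparse creases. Suppose also that the generator's excess loss and path noise are below an inverse polynomial. Given the feature of a fresh record, our algorithm recovers its coordinates, together with independent samples of the client's distribution, up to one common affine map. It runs in time polynomial in the dimension, the condition parameters and the sample size. It needs no knowledge of the weights, architecture or density, and no input–feature pairs. Four public moments remove the affine ambiguity under a nondegeneracy condition. We also show that inverse-polynomial accuracy is necessary.

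## I. INTRODUCTION

Federated learning (FL) asks clients to reveal enough for the server to check their work, but not enough to expose their data. FedFG [1], following FedCG [2], divides each model into a secret extractor and a public classifier. A flow-matching generator of the extractor's outputs is uploaded in its place, and the server audits classifiers on synthetic features.

The audit benefits from a faithful generator, while privacy depends on the extractor remaining unknown. The experiments in [1] indicate that two gradient inversion attacks fail against this design. They leave open whether an accurate generator itself reveals how to undo the extractor.

Existing theory does not decide this question. Extraction algorithms for ReLU networks choose the network's inputs, which the server cannot do. Identifiability theorems need no inputs, but they concern exact distributions and give no running time.

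Our starting point is that a ReLU network creases the data distribution without curving it. Near the end of its trajectory, a flow-matching field reveals the density on each flat piece. The Hessians of the log-density on the two sides of a crease, together with the crease's position, determine how to flatten it. A random walk can therefore carry one coordinate system across the feature distribution. Our contributions are as follows.

- We give a polynomial-time algorithm that recovers latent coordinates up to an affine map (Theorem 4.1). It requires a smooth, strongly log-concave density, a bi-Lipschitz piecewise affine map with sparse creases, and inverse-polynomial excess loss and path noise. Depth matters only through the condition parameters, and the number of pieces may be exponential.
- The generator only has to be accurate in the mean-square sense of its training loss. It may behave arbitrarily on rare inputs.
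- We recover the coordinates themselves when four nondegenerate moments are public (Corollary 5.1). We also verify the crease condition for networks with random biases, and show that the accuracy requirement is necessary up to its exponent (Propositions 5.1 and 5.2).

The result is theoretical. Its exponents are very large, and we do not show that practical training reaches the required accuracy. The attacked record must be independent of the extractor and generator.

Section II reviews earlier work. Section III describes the algorithm, Section IV proves its guarantee, Section V examines its scope, and Section VI concludes.

## II. RELATED WORK

### A. Attacks on Hidden Extractors

Pasquini et al. [3] attack split learning by steering the client's training with auxiliary data. Carlini et al. [4] break a secret random encoder when the set of plaintexts is known. Jha et al. [5] translate embeddings without paired examples. The success of these attacks is established empirically.

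Wang et al. [6] prove reconstruction from gradients, with the weights known to the attacker. Carlini et al. [7] and Rolnick and Kording [8] recover ReLU weights by locating creases with chosen inputs. We also exploit creases, but observe them only from the output side.

### B. Recovery of Latent Variables

Arbitrary smooth maps cannot be identified from their output law [9]. The closest result to ours is by Kivva et al. [10], who identify injective piecewise affine maps up to an affine transformation under Gaussian mixture priors. Wu [11] obtains further identifiability results for mixture priors through symmetry arguments.

Learning from samples is tractable for one-layer ReLU generators with Gaussian inputs [12], while one hidden layer already admits statistical-query lower bounds [13]. We know of no earlier polynomial-time recovery guarantee for arbitrary depth and an unknown nonparametric density, even with access to the exact score.

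### C. Flow-Matching Models

We use the flow-matching objective [14] in the form adopted by [1], for one fixed class. Let $h_1$ be a real feature, let $h_0,g$ be standard Gaussian, and let $t$ be uniform on $[0,1]$. Then

$$h_t=th_1+(1-t)h_0+\sigma_0g,\qquad \mathcal L(v)=\mathbb E|v(h_t,t)-(h_1-h_0)|^2 .$$

Write $D_s(y)=\mathbb E[h_1\mid h_1+sg=y]$ and $s_t^2=(1-t)^2+\sigma_0^2$. Gaussian conditioning shows that the minimizer is

$$v^*(h,t)=\Big(1+\frac{t(1-t)}{s_t^2}\Big)D_{s_t/t}(h/t)-\frac{1-t}{s_t^2}\,h. \tag{1}$$

Substituting the uploaded field $v$ in (1) defines an approximate denoiser $\hat D_s$.

Scores are known to reveal tangent spaces [15] and density values [16]. Our sampling lemma follows Reeves and Pfister [17], and our walk is of Dikin type [18]. The new ingredient is the transport of coordinates across unknown creases under a mean-square guarantee.

## III. PROPOSED METHOD

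A record has coordinates $X\in\mathbb R^r$ with density $p=e^{-V}$, and feature $F(X)\in\mathbb R^d$. The map $F$ may be the extractor itself. It may also be the extractor composed with a piecewise affine parametrization of the data, so the extractor is allowed to reduce dimension.

The attacker receives $h=F(X)$ and can evaluate $v$. It knows $\sigma_0$ and a condition parameter $K$, but not $F$, $V$ or $r$.

For an affine piece $\ell(x)=Ax+a$ of $F$, put

$$\ell^\dagger(w)=A^\dagger(w-a),\qquad P=AA^\dagger,\qquad \psi=V\circ\ell^\dagger ,$$

where $A^\dagger$ is the pseudoinverse. The *tag* of a point $x$ inside this piece is $(F(x),P,\nabla\psi,\nabla^2\psi,\nabla^3\psi)$, with derivatives taken at $F(x)$.

A *hinge* is a map $x\mapsto Ax+a+u(\eta\cdot x-b)_+$ with $|\eta|=1$. If $u\ne0$, its *crease* is the hyperplane $\eta\cdot x=b$.

Table I lists the parameters. There $C$ is a large absolute integer, and counts are rounded up. Throughout, $g$ denotes a fresh standard Gaussian vector.

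**TABLE I. Parameters**

| Symbol | Value | Role |
|---|---|---|
| $\Delta,\ J$ | $K^{-30C},\ K^{90C}$ | Sampler step and length |
| $\gamma_j$ | $\gamma_0+j\Delta$, with $\gamma_0$ uniform on $[K^{2C},K^{2C}+\Delta]$ | Grid of noise levels $\gamma_j^{-1/2}$ |
| $\rho$ | $\gamma_0^{-1/2}$ | Probe noise |
| $\rho'$ | Grid level nearest $\rho^{1.3}$ | Reading noise |
| $\sigma,\ \tau$ | $\gamma_J^{-1/2}\approx\rho^{30},\ \sqrt2\sigma$ | Tag noise |
| $N,\ m$ | $\rho^{-20},\ \rho^{-1.1}$ | Samples per probe, steps per segment |
| $\lambda,\ T_0$ | $K^{-8}$, the mixing time in Lemma 4.6 | Walk step and thinning |

### A. Feature Side: Measuring Pieces and Creases

**Sample.** Starting from a point $y_j$ at grid level $j$, iterate

$$\gamma_{j+1}y_{j+1}=\gamma_jy_j+\Delta\hat D_{\gamma_j^{-1/2}}(y_j)+\sqrt\Delta\,g$$

and return $y_J$.

**Tag.** Given $y$, evaluate $S=(w-\hat D_\tau(w))/\tau^2$ at $\sigma^{-10}$ independent points $w=y+\sigma g$. Let $J_0,J_1,J_2$ be the averages of

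$$S,\qquad \sigma^{-1}Sg^\top,\qquad \sigma^{-2}S\otimes(gg^\top-I),$$

with the last two symmetrized. Let $\hat P$ project onto the eigenspaces of $J_1$ with eigenvalues below $\tau^{-2}/2$. Return $(y,\hat P,\hat PJ_0,\hat PJ_1\hat P,J_2)$.

**Read.** Given $w$, run Sample from $w+\rho'g$ and tag the result.

The next procedure detects and measures a crease. Its formulas are evaluated with the estimated tags.

> **Algorithm 1: Probe$(w)$**
>
> 1. Set $y=w+\rho g$. Run Sample from $y$ independently $N$ times, and tag the results as $(h_i,P_i,\nabla\psi_i,\nabla^2\psi_i,\nabla^3\psi_i)$.
> 2. Define $Q_i(w')=\nabla^2\psi_i+\nabla^3\psi_i[w'-h_i]$. If the matrices $Q_i(y)$ have diameter at most $\rho^{1.5}$, return *flat*. Otherwise form two classes, labelled $\pm$, according to whether $\|Q_i(y)-Q_1(y)\|\le\rho^{1.5}/2$.
> 3. Set $\xi_i=(h_i-y)/\rho$ and $\zeta_i=\rho\nabla\psi_i+P_i\xi_i$. For each class compute
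> $$\mu^\pm=\frac1N\sum_{i\in\pm}\zeta_i,\qquad M^\pm=\frac1N\sum_{i\in\pm}(\xi_i\zeta_i^\top-P_i).$$
> If either $|\mu^\pm|<\rho^6$, return *flat*.
> 4. Set $\nu^\pm=\mu^\pm/|\mu^\pm|$ and $c=y+\rho M^+\nu^+/|\mu^+|$. Using one index $i$ from each class, let $P^\pm=P_i$, and let $\Gamma^\pm$ invert $Q_i(c)$ on its top $r$ eigenspaces. Return $c,P^\pm,\nu^\pm$ and the affine maps
> $$R^\pm(w')=c+P^\pm(w'-c)-(e^++e^-)\frac{\nu^\pm\cdot(w'-c)}{\nu^\pm\cdot e^\pm},\qquad e^\pm=\frac{\Gamma^\pm\nu^\pm}{\sqrt{\nu^\pm\cdot\Gamma^\pm\nu^\pm}}. \tag{2}$$

The output describes two half-planes with a common edge. The squared distance from a point $w$ to the half-plane $\pm$ is computed as

$$|(I-P^\pm)(w-c)|^2+\min\{0,\nu^\pm\cdot(w-c)\}^2 .$$

### B. Latent Side: Walking in One Coordinate System

The attacker maintains a point $z\in\mathbb R^r$ and an affine estimate $\hat\ell$ of the current piece. It pulls the gradient and Hessian returned by Read back through $\hat\ell$. This estimates the gradient and Hessian of $V$ in its own coordinates.

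> **Algorithm 2: Unfold$(h)$**
>
> 1. Tag $h+\sigma g$. Let the columns of $B$ be an orthonormal basis of the range of $\hat P$, which also determines $r$. Set $z=0$ and $\hat\ell(z')=h+Bz'$.
> 2. Repeat $nT_0$ times. With probability $1/2$ stay put. Otherwise:
>    - Obtain a Hessian estimate $\hat H$ from Read$(\hat\ell(z))$. Propose $z'\sim\mathcal N(z,\lambda^2\hat H^{-1})$, and divide $[z,z']$ into equal steps $z_0,\dots,z_m$.
>    - At each $z_k$ call Read$(\hat\ell(z_k))$, and for $k<m$ call Probe$(\hat\ell(z_k))$. If Probe returns half-planes, select the one nearer to $\hat\ell(z_k)$. If its normal satisfies $\nu\cdot(\hat\ell(z_{k+1})-c)<0$, replace $\hat\ell$ by $R\circ\hat\ell$, using that side's map $R$.
>    - Accept $z'$ by the Metropolis–Hastings rule. Use the estimated Hessians at the endpoints and the Riemann sum of the estimated gradients. On rejection, restore $z$ and $\hat\ell$.
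> 3. Output the positions $W_1,\dots,W_n$ at times $T_0,2T_0,\dots,nT_0$.

The algorithm aborts if an operation is undefined. We count field evaluations, Gaussian draws, elementary real operations and symmetric eigendecompositions at unit cost.

## IV. RECOVERY ANALYSIS

Let $K\ge\max\{d,2\}$. Balls are closed.

**Assumption 4.1 (Smooth log-concave coordinates).** $V\in C^4$, its Hessian $H$ satisfies $K^{-1}I\preceq H\preceq KI$, and $\|\nabla^3V\|,\|\nabla^4V\|\le K$.

**Assumption 4.2 (Bi-Lipschitz map).** $F$ is continuous and piecewise affine, and $K^{-1}|x-x'|\le|F(x)-F(x')|\le K|x-x'|$ for all $x,x'$.

**Assumption 4.3 (Sparse creases).** For $0<s\le1$,

$$\begin{aligned}\mathbb P(F\text{ is not affine on }B(X,s))&\le Ks\log^2(e/s),\\ \mathbb P(F\text{ is not a hinge on }B(X,s))&\le Ks^2\log^2(e/s).\end{aligned}$$

**Assumption 4.4 (Accurate generator).** The map $F$ and the measurable field $v$ are fixed before $X$ is drawn. Moreover, $\mathcal L(v)-\mathcal L(v^*)\le\delta$ and $\sigma_0\le\delta$.

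Let $n$ be the number of outputs and $\varepsilon$ the allowed failure probability. Increasing $K$ preserves the assumptions. In the algorithms and proofs we therefore take $K$ to be an integer exceeding $n$, $1/\varepsilon$ and a large constant.

We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le K^{c}b$ for an absolute constant $c$ independent of $C$. The constant $C$ is chosen after these exponents, so $a\lesssim\rho^{\alpha+0.01}$ implies $|a|\le\rho^\alpha$. The lower bound on $K$ is chosen after $C$. Finally, $\delta$ is at most a sufficiently high fixed power of $\rho$.

A quantity is *negligible* if it is at most $\rho^{-O(1)}e^{-K}$. A point is *central* if it lies within $K^2$ of the minimizer of $V$. Gaussian concentration for strongly log-concave laws shows that $X$ is central, and $|g|\le K$, except with negligible probability.

We need six lemmas.

**Lemma 4.1 (Localization).** *Let $\bar F$ be $K$-bi-Lipschitz, $s\le\rho$, $|\nabla V(x)|\lesssim1$ and $|w-\bar F(x)|\lesssim s$. Consider the density proportional to*

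$$\exp\big(-V(x')-|\bar F(x')-w|^2/2s^2\big).$$

*The region outside some ball $B(x,O^*(s))$ contributes negligibly to its mass and to the first four moments of $(x'-x)/s$. The same holds with $V$ deleted, or with $x'$ restricted to a hyperplane through $x$.*

*Proof.* Put $x'=x+s\xi$ and divide the displayed expression by $e^{-V(x)}$. It is at least $e^{-K^{c}}$ for $|\xi|\le1$. By convexity and the lower Lipschitz bound, it is at most $\exp(|\xi|-|\xi|^2/8K^2)$ once $|\xi|\ge K^{c}$. Integrate in polar coordinates beyond a larger power of $K$. ∎

For $\bar F=F$, this density is the posterior of $X$ given $F(X)+sg=w$. Suppose $F$ is a hinge on a ball around $x$ of radius at least a constant times $s^{0.9}$. The extension of that hinge to $\mathbb R^r$ is $K$-bi-Lipschitz, by scaling about a crease point. If no crease meets the interior of the ball, use the affine extension. We may thus replace $F$ by its extension, with negligible effect on the posterior and its moments.

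**Lemma 4.2 (Posterior sampling).** *Let $\mathrm{err}(s)=\mathbb E|\hat D_s-D_s|^2$, evaluated at $F(X)+sg$. Except with probability $\rho$ over $\gamma_0$, the sum of $\mathrm{err}$ over the grid levels and $\tau$ is at most $\sigma^{25}$.*

*Fix such a $\gamma_0$, and let $y=F(X)+sg$ for a grid level $s$. Up to total variation $O^*(\rho^5)$, $N$ runs of Sample from $y$ return points $y_i$ with the following properties. There are $x_1,\dots,x_N$ that, given $(X,y)$, are independent draws from the posterior given $y$. Each pair $(x_i,y_i)$ has the law of $(X,F(X)+\sigma g)$.*

*Proof.* The excess loss equals $\mathbb E|v-v^*|^2$, and the coefficient of $D$ in (1) is at least one. The level $s_t/t$ decreases to $\sigma_0$. Where it is at most one, we have $t\ge1/2$, and its derivative has magnitude at most four. Hence $\int_{\sigma_0}^1\mathrm{err}(s)\,ds\le4\delta$.

Each level used has probability density at most $\rho^{-O(1)}$, and there are $\rho^{-O(1)}$ levels. Markov's inequality gives the first claim.

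Let $Z_\gamma=\gamma F(X)+\beta_\gamma$, where $\beta$ is a Brownian motion. This process is Markov. Write $\mathsf m(\gamma)$ for the minimum mean-square error of estimating $F(X)$ from $Z_\gamma$. This function is nonincreasing. The I-MMSE identity [19] states that $\frac{d}{d\gamma}I(F(X);Z_\gamma)=\mathsf m(\gamma)/2$.

The expected relative entropy of a true increment from the sampler's Gaussian increment is therefore

$$\frac\Delta2\big(\mathsf m(\gamma_j)+\mathrm{err}(\gamma_j^{-1/2})\big)-\frac12\int_{\gamma_j}^{\gamma_{j+1}}\mathsf m\ \le\ \frac\Delta2\big(\mathsf m(\gamma_j)-\mathsf m(\gamma_{j+1})+\mathrm{err}(\gamma_j^{-1/2})\big).$$

Since $\mathsf m\le d\rho^2\le1$, the sum over $j$ is at most $\Delta$. The $N$ runs contribute at most $N\Delta\lesssim\rho^{10}$. Apply Pinsker's inequality, and take the $(x_i,y_i)$ from conditionally independent continuations of the true process. ∎

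From now on, $\gamma_0$ is fixed as in Lemma 4.2.

**Lemma 4.3 (Tags).** *Except with probability $O^*(\sigma^{0.9})$, the map $F$ is affine near $X$, and tagging $y=F(X)+\sigma g$ estimates the tag of $X$ within $O^*(\sigma)$.*

*Proof.* We may assume that $X$ is central, that $F$ is affine on $B(X,\sigma^{0.9})$, and that all Gaussian vectors drawn have norm at most $K$. Every query has the law of $F(X)+\tau g$. By Markov's inequality and a union bound, all denoiser errors are at most $\sigma^5$, except with probability $\sigma^5$.

Put $h=F(X)$ and $P^\perp=I-P$. By Lemma 4.1 we may extend $F$ affinely. The noisy feature density at $w$ is then proportional to

$$e^{-|P^\perp(w-h)|^2/2\tau^2}\,\mathbb E_{g'}e^{-\psi(w+\tau g')}.$$

Its negative logarithmic gradient is $(w-D_\tau(w))/\tau^2$. Taylor expansion in $\tau g'$ gives, for $|w-h|\lesssim\sigma$,

$$S=\frac{P^\perp(w-h)}{\tau^2}+\nabla\psi(w)+\tau^2\Big(\tfrac12\nabla\operatorname{tr}\nabla^2\psi-\nabla^2\psi\,\nabla\psi\Big)(w)+O^*(\sigma^3).$$

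The bracket is $O^*(1)$-Lipschitz near $h$, so it can be frozen at $h$. Thus $S$ is a quadratic polynomial in the query's Gaussian vector, up to $O^*(\sigma^3)$.

The polynomial's Hermite coefficients are estimated within $\sigma^3$, except with probability $O^*(\sigma^2)$, by Chebyshev's inequality. Consequently,

$$\begin{aligned}J_0&=\tau^{-2}P^\perp(y-h)+\nabla\psi(y)+O^*(\sigma^2),\\ J_1&=\tau^{-2}P^\perp+\nabla^2\psi(y)+O^*(\sigma^2),\\ J_2&=\nabla^3\psi(y)+O^*(\sigma).\end{aligned}$$

The second line gives $\|\hat P-P\|\lesssim\sigma^2$. Projecting with $\hat P$ removes the normal terms up to $O^*(\sigma)$. Finally, $|y-h|\lesssim\sigma$. ∎

Now consider a $K$-bi-Lipschitz hinge $\bar F$ with pieces $\ell^\pm$, where $A^+-A^-=u\eta^\top\ne0$ and $\eta$ points to the side $+$. Its image consists of two half-planes $\Omega^\pm$ with a common edge. Let $\nu^\pm$ be their inward unit normals to that edge, each taken within its own plane.

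**Lemma 4.4 (Crease identities).** *Let $c=\bar F(x_c)$ lie on the edge.*

*(a) With $\Gamma^\pm=(\nabla^2\psi^\pm(c))^\dagger$, formula (2) gives $R^\pm=\ell^\mp\circ(\ell^\pm)^\dagger$.*

*(b) If $|y-c|\lesssim\rho$, then $|u|\lesssim\|\nabla^2\psi^+(y)-\nabla^2\psi^-(y)\|$.*

*(c) Draw a feature $h'$ from the posterior under $\bar F$ given $y$, at noise level $\rho$. Let $f^\pm$ be its density on $\Omega^\pm$, and put $\phi^\pm=\rho\int_{\rm edge}f^\pm$. Define $\xi,\zeta$ as in Algorithm 1. Then*

$$\mathbb E[\mathbf 1_{\Omega^\pm}\zeta]=\phi^\pm\nu^\pm,\qquad \mathbb E[\mathbf 1_{\Omega^\pm}(\xi\zeta^\top-P^\pm)]=\phi^\pm\,\bar\xi\,(\nu^\pm)^\top, \tag{3}$$

*where $y+\rho\bar\xi$ is the mean of the normalized restriction of $f^\pm$ to the edge.*

*Proof.* (a) Write $H=H(x_c)$, so that $\Gamma^\pm=A^\pm H^{-1}(A^\pm)^\top$. The definition of the normals gives

$$(A^\pm)^\top\nu^\pm=\pm\alpha^\pm\eta,\qquad K^{-1}\le\alpha^\pm\le K.$$

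With $\omega=H^{-1}\eta/\sqrt{\eta^\top H^{-1}\eta}$, it follows that $e^\pm=\pm A^\pm\omega$. Therefore

$$e^++e^-=(\eta\cdot\omega)u,\qquad \nu^\pm\cdot e^\pm=\alpha^\pm\,\eta\cdot\omega .$$

For $x=(\ell^\pm)^\dagger(w')$ we have $\nu^\pm\cdot(w'-c)=\pm\alpha^\pm\eta\cdot(x-x_c)$. Substitution in (2) gives

$$R^\pm(w')=\ell^\pm(x)\mp u\,\eta\cdot(x-x_c)=\ell^\mp(x).$$

(b) We use Wedin's bound $\|U^\dagger-U'^\dagger\|\le2\|U^\dagger\|\|U'^\dagger\|\|U-U'\|$ for matrices of equal rank [20]. It shows that the points $x^\pm=(\ell^\pm)^\dagger(y)$ satisfy $|x^+-x^-|\lesssim|u|\rho$.

Put $\bar A=(A^++A^-)/2$ and $q=\bar AH(x^-)^{-1}\eta$. The pseudoinverses of $\nabla^2\psi^\pm(y)$ differ by

$$uq^\top+qu^\top+O^*(|u|\rho).$$

Since $\bar F(x_c+w)-\bar F(x_c-w)=2\bar Aw$, the lower Lipschitz bound gives $|q|\ge K^{-2}$. Also $\|uq^\top+qu^\top\|\ge|u||q|$. A second application of Wedin's bound proves (b).

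(c) On $\Omega^\pm$, the density is proportional to $\exp(-\psi^\pm(h')-|h'-y|^2/2\rho^2)$. Its tangential gradient is $-\zeta f^\pm/\rho$. Apply the divergence theorem to $f^\pm$ and to $\xi f^\pm$. ∎

Call $x$ *good* if it is central, $F$ is a hinge on $B(x,\rho^{0.9})$, and $F$ is affine on $B(x,\rho^{1.2})$. For good $x$, we define correctness as follows.

- Read is *correct* if it estimates $\nabla\psi(F(x))$ and $\nabla^2\psi(F(x))$, for the piece containing $x$, within $O^*(\rho)$.
- The answer *flat* is *correct* if $F$ is affine on $B(x,\rho^{1.1})$, or if the hinge has $|u|\lesssim\rho^{1.5}$.
- Any other answer of Probe is *correct* if, up to relabelling, it estimates the hinge's true $P^\pm,\nu^\pm,R^\pm$ and an edge point $c$ within $O^*(\rho^2)$. We require $|c-F(x)|\lesssim\rho$, and compare affine maps on balls of radius $O^*(1)$ about $c$.

**Lemma 4.5 (Probes).** *The probability that $X$ is good but Read$(F(X))$ or Probe$(F(X))$ is incorrect is $O^*(\rho^4)$.*

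*Proof.* By Lemmas 4.1–4.3, we may assume that the samples are posterior draws with tags accurate to $O^*(\sigma)$. The union bound over tags costs $O^*(N\sigma^{0.9})=O^*(\rho^7)$. Write $x$ for the value of $X$.

The sample used by Read lies within $O^*(\rho^{1.3})$ of $x$. It is therefore in the same piece, and Read is correct.

For Probe, all samples lie within $O^*(\rho)$ of $x$, and we may replace $F$ by its extended hinge. If this extension is affine, Probe correctly returns *flat*. Otherwise, Chebyshev's inequality shows that the averages over the two true sides estimate (3) within $\rho^8$, except with probability $O^*(\rho^4)$. Taylor's theorem also gives

$$Q_i(w')=\nabla^2\psi^\pm(w')+O^*(\rho^2)\qquad\text{for }|w'-F(x)|\lesssim\rho, \tag{4}$$

where the sign is that of the side containing sample $i$.

*Returned hinges are accurate.* Suppose the diameter in Step 2 exceeds $\rho^{1.5}$. By (4), both sides occur and the two classes are exactly the two sides. The crease then passes within $O^*(\rho)$ of $x$. Lemma 4.1, applied on the crease, gives $|\bar\xi|\lesssim1$.

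If Step 3 does not return *flat*, dividing by $|\mu^\pm|\ge\rho^6$ yields the normals and the edge point within $O^*(\rho^2)$. By (4), the matrices $\Gamma^\pm$ have the same accuracy. The denominators in (2) are at least $K^{-O(1)}$, so Lemma 4.4(a) proves correctness.

*Nearby creases are detected.* Suppose a crease point $x_c$ lies within $\rho^{1.1}$ of $x$. Write $y=F(x_c)+\rho g'$, so that $|g'-g|\le1$.

By Lemma 4.1, deleting $V$ changes $\phi^\pm$ by at most a constant factor. After deleting it, integrate out the directions along the edge. The distance $\theta$ from the edge, in units of $\rho$, has density on side $\pm$ proportional to

$$(\alpha^\pm)^{-1}\exp(-\theta^2/2+\theta\,g'\cdot\nu^\pm),\qquad\theta\ge0,$$

with a common normalization. Its value at zero is $\phi^\pm$. Hence, for an absolute $c_0>0$,

$$\phi^\pm\ge c_0K^{-2}\exp\big(-\tfrac12\max_\pm(g'\cdot\nu^\pm)^2\big).$$

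Except with probability $4\rho^{4.5}$, both $|g\cdot\nu^\pm|$ are at most $3\sqrt{\log(1/\rho)}$. In that case $\phi^\pm\ge c_0K^{-2}\rho^5\ge2\rho^6$.

The sample averages in (3) are then nonzero, so both sides occur, and Step 3 cannot return *flat*. If Step 2 returns *flat*, (4) and Lemma 4.4(b) give $|u|\lesssim\rho^{1.5}$. ∎

The *ideal walk* is the lazy Metropolis–Hastings chain for $p$ with proposal $\mathcal N(x,\lambda^2H(x)^{-1})$. Its definition is unchanged by affine changes of coordinates. Call a proposal $x\to x'$ *regular* if $x$ is central and $|x'-x|\le\lambda K^2$.

**Lemma 4.6 (Ideal walk).** *(a) At stationarity, a proposal is regular except with negligible probability. For each $\theta\in[0,1]$, the law of $x+\theta(x'-x)$ restricted to this event has density at most $e^2p$.*

*(b) For some $T_0=K^{O(1)}$, the walk from any central point is within total variation $e^{-K}$ of $p$ after $T_0$ steps.*

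*Proof.* (a) The first claim follows from Gaussian concentration. For $\theta>0$, let $k_\theta(x,\cdot)$ be the density of $\mathcal N(x,\theta^2\lambda^2H(x)^{-1})$. If $|w-x|\le\theta\lambda K^2$, the Lipschitz bound on $H$ gives

$$\big|\log k_\theta(x,w)-\log k_\theta(w,x)\big|\le\lambda(K^5+K^7)/2\le1.$$

For central $x$, we also have $p(x)\le e\,p(w)$. Thus $p(x)k_\theta(x,w)\le e^2p(w)k_\theta(w,x)$. Integrate over $x$.

(b) Let $|x-\tilde x|\le\lambda K^{-4}$ and $V(x)\le V(\tilde x)$. Consider

$$U=\{w:|w-x|\le\lambda K^2,\ \nabla V(x)\cdot(w-x)\le0\}.$$

This set has $k_1(x,\cdot)$-mass at least $1/3$, and $V\le V(x)+1$ on it. On $U$, the densities $k_1(x,w)$, $k_1(w,x)$, $k_1(\tilde x,w)$ and $k_1(w,\tilde x)$ agree within constant factors. The accepted moves from $x$ and $\tilde x$ therefore have a common part of mass at least an absolute constant $c_0$.

We apply the standard conductance argument [21]. For any cut, the points on its two sides that cross with probability below $c_0/2$ form sets $S_1,S_2$ at distance at least $\lambda K^{-4}$. The isoperimetric inequality for strongly log-concave laws [22] states that

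$$p\big((S_1\cup S_2)^c\big)\ge(\log2)K^{-1/2}\operatorname{dist}(S_1,S_2)\,p(S_1)p(S_2).$$

The conductance is consequently at least $K^{-O(1)}$. By Cheeger's inequality [23], so is the spectral gap.

From a central point $x$, the walk moves with probability at least $c_0$ per step. Its first new state has density at most $k_1(x,\cdot)/c_0$. Since $V$ grows at most quadratically, this law has $\chi^2$-divergence at most $\exp(K^{O(1)})$ from $p$. The spectral gap proves (b). ∎

We can now prove the recovery guarantee. In its statement, $K$ is the original parameter of the assumptions.

**Theorem 4.1 (Recovery up to an affine map).** *There is an absolute constant $C_1$ with the following property. Let $n\ge1$ and $0<\varepsilon\le1/2$, and suppose Assumptions 4.1–4.4 hold with $\delta\le(\varepsilon/nK)^{C_1}$.*

*On input $F(X)$, Algorithm 2 uses at most $(nK/\varepsilon)^{C_1}$ operations and field evaluations. Its output can be coupled with a random matrix $L$ and independent samples $X_1,\dots,X_n\sim p$, independent of $X$, so that with probability at least $1-\varepsilon$,*

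$$W_j=L(X_j-X)\quad(1\le j\le n),\qquad \|L\|,\|L^{-1}\|\le2K .$$

*Proof.* Every loop has length $K^{O(C)}$, which gives the running time. We couple the algorithm to the ideal walk started at $X$. This walk is stationary.

*Initialization.* Let $A=DF(X)$ and $L=B^\top A$. By Lemma 4.3, $L$ has the claimed norms and $\|AL^{-1}-B\|\lesssim\sigma$, except with probability $O^*(\sigma^{0.9})$. Identify the algorithm's coordinates with $z=L(x-X)$, and regard $\hat\ell$ as a function of $x$.

*The ideal path.* Subdivide every ideal proposal into $m$ steps. There are $O^*(\rho^{-1.1})$ subdivision points, and regular proposals have steps of length at most $\rho^{1.1}$. By Lemma 4.6(a) and Assumption 4.3, all proposals are regular and all these points are good, except with probability

$$O^*\big(\rho^{-1.1}(\rho^{1.8}+\rho^{1.2})\big)=O^*(\rho^{0.1}).$$

A step can change the affine piece only if $F$ is not affine within $\rho^{1.1}$ of its start. The expected number of such steps on regular proposals is $O^*(1)$. By Markov's inequality, their number is $O^*(1)$, except with probability $\varepsilon/4$.

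*Tracking.* Suppose that the algorithm has followed this path and that all calls so far were correct. Measure affine maps by their supremum on the ball of central points. We claim that, after $j$ crossings,

$$\hat\ell=\ell\circ(\mathrm{id}+\mathcal E)+\mathcal N,\qquad \|\mathcal E\|+K\|\mathcal N\|\le(j+1)K^{c}\rho^{1.5}, \tag{5}$$

where $\ell$ is the true current piece and $\mathcal E,\mathcal N$ are affine. This holds initially. Since $j\lesssim1$, it implies $\|\hat\ell-\ell\|\le\rho^{1.4}$.

Consider the next step. If Probe returns half-planes, both endpoints are at distance at least $\rho^{1.2}$ from the crease, because they are good. The current feature is thus at distance at least $\rho^{1.2}/K$ from the other half-plane. The crossing test has the same margin. These margins exceed all estimation errors, so the algorithm selects the correct side and updates exactly when the step crosses.

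If the step enters a piece $\ell'$, Lemma 4.4(a) shows that the exact map $R$ satisfies

$$R\circ\hat\ell=\ell'\circ(\mathrm{id}+\mathcal E+A^\dagger\mathcal N),$$

where $A$ is the linear part of $\ell$. Since $\|A^\dagger\|\le K$, this does not increase the error measure in (5). Estimating $R$ contributes a new $\mathcal N$ of size $O^*(\rho^2)$.

If Probe returns *flat* and the step crosses, then $\|\ell-\ell'\|\lesssim\rho^{1.5}$. We add $(\ell-\ell')\circ(\mathrm{id}+\mathcal E)$ to $\mathcal N$. Steps without a crossing change nothing, and rejections restore an earlier state. This proves (5). In particular, errors add across creases and do not multiply.

*Calls at approximate positions.* A call is centered at $\hat\ell(x)$ instead of $F(x)$, with a displacement of at most $\rho^{1.4}$. Its center enters only through a Gaussian of scale $\rho$ or $\rho'$. Outside a negligible event, the shift changes the density of that Gaussian by a factor of at most two.

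Let $b(x)$ be the failure probability of a call centered exactly at $F(x)$, with $b(x)=0$ when $x$ is not good. Conditional on the past, the actual call at a good point fails with probability at most $2b(x)$ plus a negligible term. Lemmas 4.5 and 4.6(a) bound its contribution to the probability of a first failure by $O^*(\rho^4)$. Summing over all calls gives $O^*(\rho^{2.9})$.

*Coupling the moves.* Since $\psi\circ\ell=V$, correct readings and (5) give the gradient and Hessian in the algorithm's coordinates within $O^*(\rho)$. Its proposal is therefore within total variation $O^*(\rho)$ of the ideal proposal. Its acceptance probability, including the Riemann-sum error, is also accurate to $O^*(\rho)$.

Couple the proposals maximally, conditional on the past, and use common coins for laziness and acceptance. The ideal walk retains its law. The probability that this coupling fails during the $nT_0\lesssim1$ iterations is $O^*(\rho)$.

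*Conclusion.* By Lemma 4.6(b), the ideal states at times $0,T_0,\dots,nT_0$ are within negligible total variation of $p^{\otimes(n+1)}$. The total failure probability, including the choice of $\gamma_0$, is at most $\varepsilon/4+O^*(\rho^{0.1})\le\varepsilon$. ∎

**Remark 4.1 (Interpretation).** Put $b=-LX$. The attacker holds $LX+b=0$ and $LX_j+b=W_j$ for all $j$. This is what it would see if the client had used an affine extractor. Any attack that works against every well-conditioned affine extractor therefore extends to all maps covered by the theorem.

The affine ambiguity cannot be avoided without further information. An affine change of coordinates, applied to both $F$ and $p$, leaves the feature distribution unchanged.

## V. SCOPE ANALYSIS

### A. Removing the Affine Ambiguity

Let $\mu,\Sigma$ be the mean and covariance of $X$. Define

$$Z=\Sigma^{-1/2}(X-\mu),\qquad m_3=\mathbb E[|Z|^2Z],\qquad M_4=\mathbb E[|Z|^2ZZ^\top].$$

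The following argument uses Cardoso's fourth-moment method [24].

**Corollary 5.1 (Recovery of the record).** *Suppose Assumptions 4.1–4.4 hold and the attacker knows $\mu,\Sigma,m_3,M_4$. Suppose the eigenvalues of $M_4$ are separated by at least $1/K$, and each unit eigenvector $f_i$ satisfies $|m_3\cdot f_i|\ge1/K$.*

*For an absolute constant $C_2$, if $\delta\le(\varepsilon/K)^{C_2}$, the attacker can compute $\hat X$ in time $(K/\varepsilon)^{C_2}$ such that $\mathbb P(|\hat X-X|\le\varepsilon)\ge1-\varepsilon$.*

*Proof.* Apply Theorem 4.1 with failure probability $\varepsilon/2$. Whiten the $W_j$ and the point $0$ using the empirical mean and covariance of the $W_j$. For some orthogonal $U$, the results are exactly $U$ times the empirically whitened $X_j$ and $X$.

Chebyshev's inequality shows that the empirical third and fourth moments estimate $Um_3$ and $UM_4U^\top$ within $(K/\varepsilon)^{O(1)}n^{-1/2}$, except with probability $\varepsilon/4$. The eigenvalue gaps identify the vectors $Uf_i$ up to sign, with an error of the same form. The third moment fixes their signs.

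We thus estimate every coordinate $Z\cdot f_i$, and hence $X=\mu+\Sigma^{1/2}Z$. Take $n$ to be a sufficiently large power of $K/\varepsilon$. ∎

For example, the moment conditions hold for independent coordinates with separated kurtoses and skewnesses bounded away from zero.

### B. Networks with Sparse Creases

The next argument is in the spirit of Hanin and Rolnick's bounds on region boundaries [25].

**Proposition 5.1 (Random biases).** *Let $F$ be a feedforward ReLU or leaky-ReLU network with $M$ units and fixed weights. Suppose its preactivations are $\Lambda$-Lipschitz in $x$ for all biases. Suppose the biases are independent, with densities bounded by $\kappa$. With probability at least $1-\varepsilon$ over the biases, Assumption 4.3 holds with $K=O((1+M\Lambda\kappa)^2/\varepsilon)$.*

*Proof.* A unit can change sign on $B(x,s)$ only if its preactivation at $x$ has magnitude at most $\Lambda s$. This has probability at most $2\Lambda\kappa s$.

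For two units, condition on every bias except that of the later unit in a topological order. The probability that both are this close to zero is at most $(2\Lambda\kappa s)^2$.

If no unit is close to zero, $F$ is affine on the ball. If only one is, $F$ is a hinge. Averaged over the biases, the probabilities in Assumption 4.3 are therefore at most $2M\Lambda\kappa s$ and its square. Apply Markov's inequality at $s=2^{-j}$, allowing failure $\varepsilon/(4(j+1)^2)$ for each bound, and use monotonicity in $s$. ∎

The bi-Lipschitz condition remains a separate assumption.

### C. Necessity of an Accurate Generator

**Proposition 5.2 (Accuracy lower bound).** *There are constants $n,C_3$ such that, for all large $K$, no algorithm achieves the conclusion of Theorem 4.1 with $\varepsilon=1/10$ when excess loss $C_3K^{-1/2}$ is allowed. This holds even for $r=d=1$, $\sigma_0=0$ and unlimited computation.*

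*Proof.* Let $\Theta(x)=x+a\chi(x)$, where $\chi\ne0$ is smooth and supported in $(-1,1)$, and $a>0$ is a small constant. Consider two models.

In the first, $F$ is the identity and $p$ is the law of $\Theta(g)$. In the second, $p$ is standard Gaussian and $F$ interpolates $\Theta$ linearly on the grid $\mathbb Z/k$. Both satisfy Assumptions 4.1–4.3 with $K=O(k^2)$, so we may take $k$ of order $\sqrt K$.

Their feature densities have ratio $1+O(1/k)$ uniformly. The losses of every field in the two models consequently have ratio $1+O(1/k)$. Thus the optimal field of the first model has excess loss $O(1/k)$ in the second.

Give the algorithm this field in both models. Its output laws then differ by $O(1/k)$ in total variation. However, the first latent law is a fixed non-Gaussian law, and the second is Gaussian. For a large constant $n$, the Kolmogorov distance of the standardized sample from the standard Gaussian distinguishes all their affine images with error at most $1/10$. The two required guarantees are incompatible for large $k$. ∎

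## VI. CONCLUSION

For smooth, strongly log-concave coordinates and bi-Lipschitz piecewise affine extractors with sparse creases, a sufficiently accurate flow-matching generator permits polynomial-time recovery up to an affine map. In this setting, the nonlinear layers protect a fresh record only if the generator's error or added noise exceeds an inverse polynomial. The theorem does not establish an attack on the trained models in [1]. It remains open to reduce the exponents, to handle multimodal coordinates and non-injective maps, and to cover records used in training the generator.
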